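# Approximate Near Neighbor: Below the Hashing Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a data structure for the $(1+\varepsilon)$-approximate near neighbor problem in $\ell_s^d$, $1\le s\le 2$. For every $\eta>0$ below an absolute constant, it answers a query on $n$ points in time $O(dn^{1-\eta})$ and occupies $O(dn+n^{1+\rho})$ space, where
$$\rho=\frac12+\frac{\eta^6\log^{O(1)}(1/\eta)}{\varepsilon^2}.$$
For the same query time and small $\varepsilon$, the best known exponent is $\Theta(\eta^2/\varepsilon^2)$, which is optimal for hashing. Our data structure is fully dynamic and can be built from any locality-sensitive family. Its main ingredient is a way of storing many low-degree polynomials together, so that all of them can be evaluated at a Boolean point at a small cost per polynomial.

**ACM Classification:** F.2.2

**AMS Classification:** 68P05, 68W25

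**Key words and phrases:** approximate nearest neighbor, time-space trade-offs, polynomial method

## 1 Introduction

In the $(c,r)$-approximate near neighbor problem we preprocess a set $P$ of $n$ points. Given a query $q$ within distance $r$ of $P$, we must then find a point of $P$ within distance $cr$ of $q$. The central cases are the norms $\ell_s$ on $\mathbb R^d$ with $1\le s\le2$. The aim is sublinear query time and polynomial space, with no exponential dependence on $d$.

Har-Peled, Indyk and Motwani [12] achieved this in two ways. Locality-sensitive hashing (LSH) gives query time about $n^{1/c}$ and space about $n^{1+1/c}$. Bucketing gives, for $c=1+\varepsilon$, query time logarithmic in $n$ and space $n^{O(\log(1/\varepsilon)/\varepsilon^2)}$. Later work improved both exponents and joined them by a curve. Andoni, Laarhoven, Razenshteyn and Waingarten [4] obtained query time $n^{\rho_q+o(1)}$ and space $n^{1+\rho+o(1)}$ whenever
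$$c^s\sqrt{\rho_q}+(c^s-1)\sqrt{\rho}\ \ge\ \sqrt{2c^s-1}.\tag{1.1}$$
They also proved that this curve is optimal in a model that captures hashing, in which a query scans explicitly stored lists of points.

Consider an accurate search, $c=1+\varepsilon$, that is to beat a linear scan by a factor $n^{\eta}$. For small $\varepsilon$, inequality (1.1) requires $\rho=\Omega(\eta^2/\varepsilon^2)$. We show that $\eta^2$ can be replaced by nearly $\eta^6$.

**Our results.** There are absolute constants $C$ and $\eta_0>0$ for which we obtain the following, for every fixed $0<\eta\le\eta_0$.

1. From any $(r,cr,p_1,p_2)$-sensitive hash family with $p_1>p_2$, a fully dynamic near neighbor data structure with query cost $O(n^{1-\eta})$, update cost $O(n^\rho)$ and space $O(n^{1+\rho})$, where
$$\rho=\frac12+\frac{\eta^6\ln^C(1/\eta)}{(p_1-p_2)^2}$$
(Theorem 3.3). For $p_1$ bounded away from $0$ and $1$, a small gap $p_1-p_2$ and a suitable $\eta$, this improves all three bounds of the general LSH theorem [12, Theorem 3.4].

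2. For $\ell_s^d$ and every fixed $0<\varepsilon\le1$, a fully dynamic data structure with approximation $1+\varepsilon$, query time $O(dn^{1-\eta})$, update time $O(dn^\rho)$ and space $O(dn+n^{1+\rho})$, where
$$\rho=\frac12+\frac{\eta^6\ln^C(1/\eta)}{\varepsilon^2}$$
(Theorem 3.4). Up to logarithmic factors, the same space and query time suffice for the approximate *nearest* neighbor problem.

The second result lies strictly below the curve (1.1) whenever $12\varepsilon\le\eta\le\eta_0$ (Remark 3.6). The table shows the saving $\eta$ that a given space exponent buys for small $\varepsilon$. It omits constants and factors polylogarithmic in $1/\eta$.

| space exponent $\rho$ | hashing [4] | this paper |
|---|---|---|
| $1$ | $\varepsilon$ | $\varepsilon^{1/3}$ |
| $1/\varepsilon$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/6}$ |
| $\delta/\varepsilon^2$, for a small constant $\delta$ | $\delta^{1/2}$ | $\delta^{1/6}$ |

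No factor $\log(1/\varepsilon)$ is hidden in the last row. Thus the query exponent may be held at a fixed value below $1$ while $\varepsilon\to0$. The coefficient of $1/\varepsilon^2$ in the space exponent is then smaller than that of hashing by a factor of nearly $\eta^{-4}$.

The results are asymptotic. The constant $\eta_0$ is very small, and $n$ must be very large in terms of $\eta$ and $\varepsilon$. We obtain no improvement for large $c$ or for query time $n^{o(1)}$.

**Our techniques.** We split the points into groups and attach to each group a polynomial in the bits of the query. Its value is large if the group contains a near neighbor. This idea is known to work when many queries are given at once, since the polynomials can then be evaluated by fast matrix multiplication. A single query cannot afford even to read their coefficients.

Our first step is therefore a data structure for polynomial evaluation (Theorem 2.9). It stores a batch of $N$ polynomials of degree $K$ in $d'$ Boolean variables, and returns all $N$ values at a given point in time $Ne^{\theta K}$. Here $\theta>0$ is an arbitrarily small constant. With $\Lambda=\log^{O(1)}(1/\theta)$, the batch has size $N\le e^{\Lambda K}$ and takes space $e^{\Lambda K+\theta d'}$. The bound on $N$ does not depend on $d'$, and this is why $\eta$ need not shrink with $\varepsilon$.

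A batch must fit inside the data set, so the degree is limited to about $(\log n)/\Lambda$. A Chebyshev polynomial of this degree handles the far points whose distances lie in a window of relative width about $\varepsilon/\eta^2$. Our second step removes most points beyond that window by means of an asymmetric filter. The addresses of this filter have about $(\eta^6/\varepsilon^2)\log n$ bits, which determines the space bound.

### 1.1 Related work

**Prior work.** The curve (1.1) builds on the trade-offs of Kapralov [13] and Laarhoven [16], and on data-dependent hashing [5]; see also Christiani [7]. Our filter is a simple instance of this line of work. It also resembles the tables of [12] and of Kushilevitz, Ostrovsky and Rabani [15]. Andoni, Indyk and Pătraşcu [3] showed that space $n^{\Omega(1/\varepsilon^2)}$ is needed for a constant number of probes. That bound does not apply to our query times.

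For the *offline* problem with $n$ queries, Valiant [22] combined grouping, Chebyshev polynomials and matrix multiplication to obtain time $n^{2-\Omega(\sqrt\varepsilon)}$. Alman, Chan and Williams [1] improved this to $n^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$. They apply a coarse test first and then a Chebyshev polynomial on a short interval. We take this two-stage design, and with it the cube root in our table, from their paper. Their coarse test is a probabilistic polynomial, whereas ours is a filter that can make use of additional space.

The classical way to speed up Boolean queries to a linear form is to tabulate short sums [6]. Larsen and Williams [17] saved a superpolylogarithmic factor for online matrix-vector products over the Boolean semiring. Kedlaya and Umans [14] gave a polynomial evaluation structure suited to high degree and few variables. Its size exceeds $2^{d'}$ in our setting. Our construction uses set families with small intersections, as in Nisan and Wigderson [19]. The use of the summands of a tensor power with exactly $k$ distinguished positions (Lemma 2.8) is modeled on Schönhage [21] and Coppersmith [8].

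**Recent developments.** McCauley [18] went below (1.1) at near-linear space by means of function inversion; see also Dinur, Golovnev, Yan and Zhu [10]. That method lowers the space exponent by some amount and raises the query exponent by a multiple of that amount, so it leaves the coefficient of $1/\varepsilon^2$ unchanged. Alman and Vassilevska Williams [2] used Schönhage's identity to answer queries for entries of a thin matrix product. Their work motivated Section 2, although both of their matrices are known during preprocessing and we use none of their theorems.

### 1.2 Notation

We write $\operatorname{dist}$ for the metric. A point $p$ is *near* the query $q$ if $\operatorname{dist}(p,q)\le r$, and *far* if $\operatorname{dist}(p,q)>cr$.

**Definition 1.1.** A data structure solves *$(c,r)$-NN* with failure probability $f$ if, for each fixed query having a near point in $P$, it returns a point of $P$ that is not far with probability at least $1-f$. It is *fully dynamic* if this holds after any fixed sequence of insertions and deletions that keeps $|P|\le n$.

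**Definition 1.2** ([12])**.** A distribution $\mathcal H$ over hash functions is *$(r,cr,p_1,p_2)$-sensitive* if near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$.

We work on a RAM with $\Theta(\log n)$-bit words. Hash values occupy $O(1)$ words. In the general theorem, a hash evaluation or a distance computation counts as one operation. In $\ell_s^d$ each takes $O(d)$ operations on reals, and real arithmetic is used for nothing else.

Let $[m]=\{1,\dots,m\}$ and $\mathbb N=\{0,1,\dots\}$. For $y\in\mathbb N^\Delta$, let $|y|$ be the sum of its entries. For $\xi,\omega\in\mathbb F_2^m$ and $f:\mathbb F_2^m\to\mathbb Q$, put
$$\chi_\xi(\omega)=(-1)^{\xi\cdot\omega},\qquad \widehat f(\xi)=2^{-m}\sum_\omega f(\omega)\chi_\xi(\omega).$$
The restriction of $\omega$ to a set $S$ of coordinates is $\omega_S$. We write $\operatorname{polylog}k$ for a quantity bounded by $\ln^{O(1)}k$ with an absolute constant in the exponent.

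## 2 Evaluating many polynomials at one point

### 2.1 Outline

Suppose that a query asks for a sum of many entries of a table. We can divide the number of probes by $b$ by storing the sum of every $b$ entries. The new table is much larger, so this cannot be repeated often. It is also very redundant: its Fourier transform is supported on a set of small density $\mu$.

We remove the redundancy by letting about $1/\mu$ families of such tables share one array, each family lying along its own set of coordinates. One packing lemma does this, and we use it twice. The first use compresses the tables, but leaves most locations of the array idle during a query. The second use gathers the probes into rows, whose number is proportional to the number of answers. Each row now poses a problem of the original kind, with fewer terms and a table that is only a constant factor larger. This step can be iterated.

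The iteration handles linear forms, with a polylogarithmic overhead per answer. Taking a tensor power directly would multiply these overheads. Instead we combine $k$ linear factors at a total overhead of $k^2$, and only then take a tensor power.

### 2.2 Subroutines

**Packing.** Let $E\subseteq\mathbb F_2^\ell$, and let $S_1,\dots,S_M$ be $\ell$-element subsets of $[\ell^2]$. For $\xi\in\mathbb F_2^\ell$, let $\iota_i\xi\in\mathbb F_2^{\ell^2}$ equal $\xi$ on $S_i$ and zero elsewhere. Put
$$A_i=\{\omega\in\mathbb F_2^{\ell^2}:\omega_{S_i}\in E\}.$$
A *flat* is a pair $(i,\zeta)$ with $i\in[M]$, $\zeta\in\mathbb F_2^{\ell^2}$ and $\zeta_{S_i}=0$. Its *points* are the vectors $\zeta+\iota_i\xi$. The flat is *clean* if none of its points lies in a set $A_{i'}$ with $i'\ne i$. There are $M2^{\ell^2-\ell}$ flats.

Let $j(\ell)$ be the least integer $j$ with $j!\ge4^{\ell+1}$. Note that $j(\ell)=o(\ell)$.

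**Lemma 2.1.** *Let $E\subseteq\mathbb F_2^\ell$ have density $\mu=|E|/2^\ell>0$, and let $M=\lceil1/(24\mu)\rceil\le1/\mu$. The sets $S_1,\dots,S_M$ can be chosen so that any two share at most $j(\ell)$ elements and at least half of the flats are clean.*

*Proof.* Arrange $[\ell^2]$ as an $\ell\times\ell$ grid. Let each $S_i$ independently take one uniformly random element from each row. For $i\ne i'$, the size $I$ of $S_i\cap S_{i'}$ is binomial with parameters $\ell$ and $1/\ell$. Hence $\Pr[I\ge j]\le1/j!$ and $\mathbb E\,2^I=(1+1/\ell)^\ell<3$. Since $M\le2^\ell$, the intersection bound fails with probability at most $1/4$.

Fix the sets and take a random flat with index $i$. The restrictions of its points to $S_{i'}$ form a uniformly random coset of an $I$-dimensional subspace. So the flat meets $A_{i'}$ with probability at most $\mu2^I$. The expected fraction of unclean flats is therefore at most $3(M-1)\mu\le1/8$. By Markov's inequality, this fraction exceeds $1/2$ with probability at most $1/4$. □

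**Schemes.** The next definition describes a reduction from many inner products with one common vector to many inner products with individual vectors.

**Definition 2.2.** A *scheme from width $\Delta$ to width $\Delta'$*, of *length* $m$, consists of

- a nonempty set $\mathcal Z\subseteq\mathbb F_2^m$;
- a linear map sending a family $(X_\zeta)_{\zeta\in\mathcal Z}$ in $\mathbb Q^\Delta$ to a family $(F_\omega)_{\omega\in\mathbb F_2^m}$ in $\mathbb Q^{\Delta'}$;
- an arbitrary map sending $y\in\mathbb N^\Delta$ to a family $(y_\omega)_{\omega\in\mathbb F_2^m}$ in $\mathbb N^{\Delta'}$.

We require that the function $f(\omega)=\langle F_\omega,y_\omega\rangle$ always satisfy
$$\widehat f(\zeta)=\langle X_\zeta,y\rangle\qquad\text{for all }\zeta\in\mathcal Z.$$
The *density* of the scheme is $|\mathcal Z|/2^m$. Its *load* on $y$ is the average of $|y_\omega|$ over $\omega$.

A scheme from $\Delta$ to $\Delta'$ can be composed with a scheme from $\Delta'$ to $\Delta''$. Given data indexed by $\mathcal Z_1\times\mathcal Z_2$, apply the first linear map for each $\zeta_2$ and then the second for each $\omega_1$. Put $y_{(\omega_1,\omega_2)}=(y_{\omega_1})_{\omega_2}$. The requirement follows by taking the Fourier coefficient in $\omega_2$ and then in $\omega_1$. Lengths add and densities multiply. If the first scheme has load $w$ on $y$, and the second has load at most $\alpha|y'|+\lambda$ on every $y'$, then the composition has load at most $\alpha w+\lambda$ on $y$.

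**Lemma 2.3.** *A scheme from $\Delta$ to $\Delta'$ of length $m\ge1$ and density $\delta$ yields a scheme from $\Delta$ to at most $\Delta'/\delta$, of length $m^2$ and density at least $1/48$. The load on each $y$ grows by a factor of at most $1/\delta$.*

*Proof.* Apply Lemma 2.1 with $\ell=m$ and $E=\mathcal Z$. Let $\mathcal Z'$ consist of the points $\zeta+\iota_i\xi$ with $(i,\zeta)$ clean and $\xi\in\mathcal Z$. Such a point lies in $A_i$, so it belongs to no other clean flat. Hence $\mathcal Z'$ has density at least $M\delta/2\ge1/48$.

For each clean flat $(i,\zeta)$, run the given scheme on the data $(X_{\zeta+\iota_i\xi})_{\xi\in\mathcal Z}$. This gives vectors $F^{i,\zeta}_x$ for $x\in\mathbb F_2^m$, and functions $f_{i,\zeta}(x)=\langle F^{i,\zeta}_x,y_x\rangle$. Define
$$f(\omega)=\sum_{(i,\zeta)\text{ clean}}\chi_\zeta(\omega)f_{i,\zeta}(\omega_{S_i})
=\sum_{i=1}^M\Big\langle\sum_{\zeta:\,(i,\zeta)\text{ clean}}\chi_\zeta(\omega)F^{i,\zeta}_{\omega_{S_i}},\ y_{\omega_{S_i}}\Big\rangle.$$
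The right side is a single inner product of two concatenated vectors of width $M\Delta'$. These vectors define the new scheme, whose load is $M\le1/\delta$ times the old one.

The Fourier transform of the summand for $(i,\zeta)$ is supported on the points of that flat. Therefore, for $(i,\zeta)$ clean and $\xi\in\mathcal Z$,
$$\widehat f(\zeta+\iota_i\xi)=\widehat{f_{i,\zeta}}(\xi)=\langle X_{\zeta+\iota_i\xi},y\rangle.\qquad\square$$

The next lemma is the source of the gain.

**Lemma 2.4.** *For every $\Delta\ge2$ there is a scheme from $\Delta$ to $O(\Delta)$, of length $O(\log^4\Delta)$ and density at least $1/48$, whose load on every $y$ is at most $48^{-3}|y|+2$. The implied constants are absolute.*

*Proof.* Let $b=2\cdot48^3$ and $\ell=b\ell_0$. Since $j(\ell)=o(\ell)$ and $b$ is fixed, we can choose $\ell_0$ with $\Delta<2^{\ell_0}=O(\Delta)$ so that $j(\ell)<\ell/2$ and the set
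$$E_0=\{\xi\in\mathbb F_2^\ell:\xi\text{ has at most }j(\ell)\text{ ones}\}$$
has at most $2^{\ell_0}$ elements.

View $x\in\mathbb F_2^\ell$ as $b$ segments $x_1,\dots,x_b\in\mathbb F_2^{\ell_0}$. Let $E_1$ be the set of vectors that agree with the all-ones vector $\mathbf 1$ outside a single segment. Then $|E_1|\le b2^{\ell_0}$, and $E_1$ is disjoint from $E_0$. Apply Lemma 2.1 to $E=E_0\cup E_1$. Let $\mathcal Z$ be the set of all $\zeta$ occurring in clean flats $(i,\zeta)$. Since $0\in E$, such a $\zeta$ lies in $A_i$, and so it determines its clean flat. Thus $\mathcal Z$ has density $\delta\ge M/2^{\ell+1}$.

Identify $[\Delta]$ with a subset of $\mathbb F_2^{\ell_0}\setminus\{0\}$, and extend each $X_\zeta$ by zero to a function on $\mathbb F_2^{\ell_0}$. Put
$$u_\zeta(x)=\chi_{\mathbf 1}(x)\sum_{t=1}^bX_\zeta(x_t),\qquad
F(\omega)=2^\ell\sum_{(i,\zeta)\text{ clean}}\chi_\zeta(\omega)\,u_\zeta(\omega_{S_i}).$$
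The transform $\widehat{u_\zeta}$ is supported on $E_1$. So $\widehat F$ is supported on the points $\zeta+\iota_i\xi$ with $(i,\zeta)$ clean and $\xi\in E_1$. For $x\in\mathbb F_2^\ell$ define
$$w_x(\omega)=|\{i:\omega_{S_i}=x\}|=2^{-\ell}\sum_{i'=1}^M\sum_{\xi\in\mathbb F_2^\ell}\chi_\xi(x)\chi_{\iota_{i'}\xi}(\omega).$$
For a clean flat $(i,\zeta)$ we have
$$\widehat{Fw_x}(\zeta)=2^{-\ell}\sum_{i'=1}^M\sum_{\xi\in\mathbb F_2^\ell}\chi_\xi(x)\,\widehat F(\zeta+\iota_{i'}\xi).\tag{2.1}$$

First consider the terms with $i'=i$. A clean flat with another index $i''$ contributes to $\widehat F$ only inside $A_{i''}$, which our flat avoids. Other flats with index $i$ are disjoint from ours. So $\widehat F(\zeta+\iota_i\xi)=2^\ell\widehat{u_\zeta}(\xi)$, and these terms sum to $u_\zeta(x)$.

Next let $i'\ne i$ and $\omega=\zeta+\iota_{i'}\xi$. The restriction $\omega_{S_i}$ vanishes outside $S_i\cap S_{i'}$, so it belongs to $E_0$. Hence $\omega\in A_i$, and $\omega$ lies on no clean flat with index other than $i$. Flats with index $i$ contribute nothing at $\omega$ either, because $\omega_{S_i}\notin E_1$. Thus $\widehat F(\omega)=0$.

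It follows that (2.1) equals $u_\zeta(x)$. Equivalently, the Fourier coefficient of $\chi_{\mathbf 1}(x)Fw_x$ at $\zeta$ is $\sum_tX_\zeta(x_t)$.

Regard $y$ as a multiset and split it into $\lceil|y|/b\rceil$ tuples $x$, padding the last with zero segments. Set
$$F_\omega=\big(F(\omega),-F(\omega)\big),\qquad
y_\omega=\Big(\sum_{x:\,\chi_{\mathbf 1}(x)=1}w_x(\omega),\ \sum_{x:\,\chi_{\mathbf 1}(x)=-1}w_x(\omega)\Big),$$
where the sums run over these tuples. This is a scheme from $\Delta$ to $2$, of length $\ell^2$, density $\delta$ and load $\lceil|y|/b\rceil M/2^\ell$.

Now apply Lemma 2.3. The length becomes $\ell^4$ and the load becomes at most $2\lceil|y|/b\rceil\le48^{-3}|y|+2$. The width is at most $2/\delta\le96|E|=O(\Delta)$. □

**Lemma 2.5.** *For every sufficiently large $k$ there is a scheme from $k$ to $k^{O(1)}$, of length $\operatorname{polylog}k$ and density at least $1/\operatorname{polylog}k$, whose load is at most $48^3$ on every $y$ with $|y|\le k$.*

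*Proof.* Composing $j$ schemes from Lemma 2.4 gives density at least $48^{-j}$ and load at most $48^{-3j}|y|+3$. Apply Lemma 2.3 to this composition, and call the result a *phase with parameter $j$*. A phase has density at least $1/48$, multiplies the width by $2^{O(j)}$, and has load at most $48^{-2j}|y|+3\cdot48^j$.

We compose phases while maintaining a bound $48^\lambda$ on the load. Initially $\lambda=\lceil\log_{48}k\rceil$. While $\lambda\ge4$, append a phase with $j=\lceil\lambda/3\rceil$. The load becomes at most $4\cdot48^j$, so we may replace $\lambda$ by $j+1\le3\lambda/4$.

There are $O(\log\log k)$ phases, which gives the density bound. Their parameters sum to $O(\log k)$, so all widths are $k^{O(1)}$. Each phase therefore has length $O((\log k\cdot\log^4k)^2)$. □

**A sparse graph with many matchings.**

**Lemma 2.6.** *Let $k$ be sufficiently large and $k\le m\le k^2$. There is a bipartite graph between $[k]$ and $[m]$ in which every vertex of $[m]$ has degree at most $12\ln k$, and at least half of the $k$-element subsets of $[m]$ can be perfectly matched to $[k]$.*

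*Proof.* Include each edge independently with probability $2(\ln k)/k$. By the Chernoff bound, a given vertex of $[m]$ violates the degree bound with probability at most $2^{-12\ln k}\le k^{-8}$. Erdős and Rényi [11] showed that a random bipartite graph with $k$ vertices on each side and this edge probability has a perfect matching with probability $1-o(1)$. So the expected fraction of unmatchable subsets is $o(1)$. Markov's inequality and a union bound finish the proof. □

### 2.3 The construction

**One vector.** We identify $\mathbb Q^{N_0}\otimes\mathbb Q^D$ with the space of $N_0\times D$ matrices. The next lemma says that $Xv$ is a fixed linear function of a list of numbers, almost all of which depend on $v$ only through a short hash value.

**Lemma 2.7.** *For every sufficiently large $k$ and every $D\ge1$ there exist an even number $N_0$, a rational $N_0\times R$ matrix $\Gamma$ of rank $N_0$, linear maps $L_v:\mathbb Q^{N_0}\otimes\mathbb Q^D\to\mathbb Q^R$ for $v\in\{0,1\}^D$, and functions $h_1,\dots,h_R:\{0,1\}^D\to H\cup\{\bot\}$, such that:*

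*(i) $\Gamma L_v(X)=Xv$ for all $X$ and $v$;*

*(ii) if $h_\omega(v)=h_\omega(v')\ne\bot$, then $L_v$ and $L_{v'}$ have the same row $\omega$;*

*(iii) for each $v$, at most $N_0/(24\ln k)$ indices $\omega$ have $h_\omega(v)=\bot$;*

*(iv) $\ln R$ and $R/N_0$ are at most $\operatorname{polylog}k$, and $\ln|H|\le(1+D/k)\operatorname{polylog}k$.*

*Proof.* Take the scheme of Lemma 2.5, with length $m$, density $\delta$ and final width $\Delta'$. Let $R=2^m$ and $N_0=|\mathcal Z|$, and let $\Gamma$ compute the Fourier coefficients indexed by $\mathcal Z$.

Cut $v$ and the columns of $X$ into $B=\lceil D/k\rceil$ pieces of length $k$, padding with zeros. Apply the scheme to each piece, and let $L_v(X)$ be the sum of the $B$ resulting functions $f$. This gives (i).

Row $\omega$ of $L_v$ is determined by the concatenation of the $B$ vectors $y_\omega$. This is a vector in $\mathbb N^{B\Delta'}$, and the sum of its entries averages at most $48^3B$ over $\omega$. Put $W=\lceil48^3\cdot24(\ln k)/\delta\rceil$. Let $h_\omega(v)$ be the concatenation if its entries sum to at most $WB$, and $\bot$ otherwise. Then (ii) holds, and (iii) follows from Markov's inequality. Finally,
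$$|H|\le\binom{B\Delta'+WB}{WB}\le\big(e(\Delta'+1)\big)^{WB},$$
which gives (iv). To make $N_0$ even, take the direct sum of two copies of the construction. □

**Several vectors.** For $X\in\mathbb Q^N\otimes(\mathbb Q^D)^{\otimes k}$ and $\mathbf v=(v_1,\dots,v_k)\in(\{0,1\}^D)^k$, let $X(\mathbf v)\in\mathbb Q^N$ be the contraction of $X$ with $v_1\otimes\dots\otimes v_k$. Thus $X$ is a list of $N$ multilinear forms, and $X(\mathbf v)$ is the list of their values.

**Lemma 2.8.** *There is an absolute constant $C_0$ with the following property. For every sufficiently large $k$ and every $D\ge1$ there are positive integers $N$ and $S$ with*
$$\ln N\le k\ln^{C_0}k,\qquad\ln S\le(k+D)\ln^{C_0}k,$$
*and a linear map $\Phi:\mathbb Q^N\otimes(\mathbb Q^D)^{\otimes k}\to\mathbb Q^S$, such that for every $\mathbf v$ the vector $X(\mathbf v)$ is a linear function of at most $k^2N$ coordinates of $\Phi(X)$. The coordinates and the function depend only on $\mathbf v$.*

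*Proof.* Start from Lemma 2.7 and add $N_0/2$ *dummy* indices. Each has a zero column in $\Gamma$, a zero row in every $L_v$, and a constant hash value in $H$. Let $R'=R+N_0/2$ be the new number of indices, and let $J=\ker\Gamma\subseteq\mathbb Q^{R'}$. Put
$$G=R'-N_0,\qquad\alpha=\frac{N_0}{2G}\in(0,1],\qquad m=\lfloor k/\alpha\rfloor.$$
Then $k\le m\le k\operatorname{polylog}k$, so $4(m+1)\le k^2$ for large $k$. Take the graph of Lemma 2.6. Let $\mathcal T$ be the family of matchable $k$-subsets of $[m]$, and fix one matching for each $\tau\in\mathcal T$.

*The table.* For $\tau\in\mathcal T$, let $V_\tau$ be the tensor product of $m$ spaces, where the $i$th is $\mathbb Q^{N_0}$ if $i\in\tau$ and $J$ otherwise. Let $V=\bigoplus_\tau V_\tau$ and $N=\dim V$. Since $\dim J=R'-N_0$, the binomial theorem gives $N\le(R')^m$. We identify $V$ with $\mathbb Q^N$.

Define a linear map $\mathcal L_{\mathbf v}:V\otimes(\mathbb Q^D)^{\otimes k}\to(\mathbb Q^{R'})^{\otimes m}$ on the summand $\tau$ as follows. If position $i\in\tau$ is matched to $j\in[k]$, apply $L_{v_j}$ to the $i$th factor of $V_\tau$ together with the $j$th copy of $\mathbb Q^D$. At positions outside $\tau$, apply the inclusion $J\subseteq\mathbb Q^{R'}$.

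The entry $(\omega_1,\dots,\omega_m)$ of $\mathcal L_{\mathbf v}(X)$ depends on $\mathbf v$ only through the rows $\omega_i$ of $L_{v_j}$, for the edges $(j,i)$ of the graph. By Lemma 2.7(ii), these rows are determined by the values $h_{\omega_i}(v_j)$, provided none of them is $\bot$. We store the entry for every $(\omega_1,\dots,\omega_m)$ and every assignment of elements of $H$ to the edges that arises from some $\mathbf v$. This table is linear in $X$. Its size is at most
$$(R')^m|H|^{12m\ln k}\le\exp\big((k+D)\operatorname{polylog}k\big).$$

*What a query reads.* Fix $\mathbf v$. For a position $i$, let $B_i$ be the set of indices $\omega$ with $h_\omega(v_j)=\bot$ for some neighbor $j$ of $i$. By Lemma 2.7(iii) and the degree bound, $|B_i|\le N_0/2$.

Add to $B_i$ indices whose columns in $\Gamma$ raise the rank, until the columns in $B_i$ have rank exactly $N_0/2$. Now $N_0/2\le|B_i|\le N_0$, and $B_i$ contains no dummy index. Add dummy indices until $|B_i|=N_0$. Let $U_i$ be the complement of $B_i$, so that $|U_i|=G$. The query reads the $G^m$ entries of $\mathcal L_{\mathbf v}(X)$ indexed by $U_1\times\dots\times U_m$. All of them are in the table.

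*What a query learns.* Consider the $G$-dimensional space of linear functionals on $\mathbb Q^{R'}$ supported on $U_i$. Those that vanish on $J$ are the functionals $\lambda\Gamma$ that vanish on the coordinates in $B_i$. They form a subspace of dimension $N_0/2=\alpha G$. Choose a basis of this subspace and call its members *active*; the corresponding $\lambda$ are linearly independent. Extend it to a basis of the whole space by $(1-\alpha)G$ *passive* functionals. Their restrictions to $J$ are linearly independent.

Take a tensor product of one basis functional from each position, whose active positions form a set $\tau\in\mathcal T$. Its value on $\mathcal L_{\mathbf v}(X)$ is known from the entries read. Every other summand $\tau'$ contributes zero, because at a position in $\tau\setminus\tau'$ an active functional is applied to $J$. By Lemma 2.7(i), the value is therefore a linear functional of the $V_\tau$-component of $X(\mathbf v)$, namely the product of the chosen $\lambda$'s and the restricted passive functionals.

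The functionals on $V$ obtained in this way are linearly independent. So the query learns $\Pi_{\mathbf v}X(\mathbf v)$ for a matrix $\Pi_{\mathbf v}$ of full row rank
$$u=|\mathcal T|\,\alpha^k(1-\alpha)^{m-k}G^m\ \ge\ \frac{G^m}{2(m+1)}.$$
For the inequality, recall that $|\mathcal T|\ge\frac12\binom mk$. Moreover $(m+1)\alpha-1\le k\le(m+1)\alpha$, so $k$ is a most likely value of the binomial distribution with parameters $m$ and $\alpha$.

*Recovering all values.* Let $t=\lceil N/u\rceil$. Since $u\le N$, we have $t\le2N/u$. Store the table for each of $(A_1\otimes I)X,\dots,(A_t\otimes I)X$, where the $A_i$ are $N\times N$ matrices. The query then learns $\Pi_{\mathbf v}A_iX(\mathbf v)$ for all $i$.

For fixed $\mathbf v$, the product $\Pi_{\mathbf v}A_i$ can be any $u\times N$ matrix. So some $N\times N$ minor of the stacked matrix is a nonzero polynomial in the entries of the $A_i$. There are finitely many $\mathbf v$, hence one rational choice of the $A_i$ makes all these minors nonzero. With this choice every query recovers $X(\mathbf v)$, after reading
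$$tG^m\le4(m+1)N\le k^2N$$
entries. The total size has grown by a factor $t\le N$. □

### 2.4 The result

**Theorem 2.9.** *There are absolute constants $C_1\ge1$ and $\theta_0>0$ with the following property. Fix $0<\theta\le\theta_0$ and $A\ge1$, and let $\Lambda=\ln^{C_1}(1/\theta)$. For every sufficiently large $K$ and every $d'\le AK$ there are a positive integer $N\le e^{\Lambda K}$ and a deterministic data structure as follows.*

- *Its input is a list of $N$ multilinear polynomials of degree at most $K$ in $d'$ variables, with integer coefficients of at most $K^2$ bits.*
- *Its space and construction time are at most $e^{\Lambda K+\theta d'}$.*
- *Given $x\in\{0,1\}^{d'}$, it returns all $N$ values at $x$ in time at most $Ne^{\theta K}$.*

*Proof.* Let $k=\lceil\theta^{-4}\rceil$, $\kappa=\lceil K/k\rceil\le2K/k$ and $B=\lceil\theta^2K\rceil$. Split the variables into $B$ parts of size at most $D-1$, where $D=\lceil d'/B\rceil+1$. Let $v_b\in\{0,1\}^D$ list the constant $1$ and the variables of part $b$, padded with zeros.

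Every monomial of degree at most $K$ is a coordinate of $v_{b_1}\otimes\dots\otimes v_{b_{\kappa k}}$ for some sequence $b_1\le\dots\le b_{\kappa k}$. The number of such sequences is at most
$$\binom{2K+B}{B}\le(3e/\theta^2)^{2\theta^2K}\le e^{\theta K/3}.$$
Assign each monomial to one sequence and one coordinate. Each polynomial then becomes a sum of $\kappa k$-linear forms, one for each sequence. We treat the sequences separately and add the results.

Take $N_1$, $S$ and $\Phi$ from Lemma 2.8, where $N_1$ denotes the number of forms, and let $N=N_1^\kappa$. For each sequence, store the image under $\Phi^{\otimes\kappa}$ of its $N$ forms. A query consists of $\kappa$ tuples of $k$ vectors. Read the Cartesian product of the corresponding $\kappa$ sets of coordinates, and apply the tensor product of the $\kappa$ recovery maps. This gives all $N$ values.

We apply tensor products one axis at a time, as in Yates's algorithm [23]. During a query, every intermediate array has at most $(k^2N_1)^\kappa\le Ne^{\theta K/3}$ entries. The map $\Phi$ is injective, since the queries include all tuples of unit vectors. So during construction every array has at most $S^\kappa$ entries, where
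$$\ln S^\kappa\le\kappa(k+D)\ln^{C_0}k\le(3K+2\theta^2d')\ln^{C_0}k.$$

Both $k$ and $D$ are bounded in terms of $\theta$ and $A$. Hence $\Phi$ and the recovery maps belong to a fixed finite list of rational matrices, which can be found by exhaustive search in time independent of $K$. After clearing their denominators, all numbers are integers of $O(K^2)$ bits. The passes along the axes and the arithmetic therefore cost a factor $K^{O(1)}$ over the array sizes.

Finally, $\ln N\le2K\ln^{C_0}k$. All claimed bounds follow with $C_1=C_0+1$, once $\theta_0$ is small and $K$ is large. □

## 3 Approximate near neighbor

Fix an $(r,cr,p_1,p_2)$-sensitive family $\mathcal H$, and let $\gamma=p_1-p_2>0$. By shrinking the interval $[p_2,p_1]$ we may assume that its endpoints are rational. This loses at most a factor $2$ in $\gamma$. Put
$$z(q,p)=\Pr_{h\sim\mathcal H}[h(q)=h(p)]-p_2.$$
Near points have $z\ge\gamma$ and far points have $z\le0$.

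A *sign function* is a composition $\varphi=\sigma\circ h$, where $h\sim\mathcal H$ and $\sigma$ assigns pairwise independent uniform signs to hash values. It satisfies $\mathbb E[\varphi(q)\varphi(p)]=z(q,p)+p_2$.

Throughout this section $\eta$ and $\gamma$ are fixed, and the constants in $O(\cdot)$ may depend on the fixed parameters. We assume that $n$ is large, since otherwise a linear scan suffices.

### 3.1 Reductions

**Filtering.** Draw a pair of functions $(\varphi,\psi)$ as follows. With probability $1/2$, both equal the same random sign function. Otherwise $\varphi$ is the constant $1$, and $\psi$ is a random constant sign with mean $-p_2$. Then $\mathbb E[\varphi(q)\psi(p)]=z(q,p)/2$.

For positive even integers $t\le a$, a *filter* consists of $a$ independent pairs $(\varphi_i,\psi_i)$ and a table of buckets indexed by $\{-1,1\}^a$. A data point $p$ is placed in every bucket $y$ with $\sum_iy_i\psi_i(p)\ge t$. A query $q$ visits the single bucket $(\varphi_1(q),\dots,\varphi_a(q))$.

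**Lemma 3.1.** *The probability that $p$ is in the bucket visited by $q$ is a nondecreasing function $\alpha(z)$ of $z=z(q,p)$. Moreover,*
$$\alpha(0)\ge\frac{e^{-t^2/a}}{a+1},\qquad\alpha(z)\le\alpha(0)\,e^{zt/2}\quad\text{for }z\le0.$$

*Proof.* The event says that $a$ independent signs of mean $\mu=z/2$ have sum at least $t$. Its probability is nondecreasing in $\mu$.

For $\mu=0$, the standard entropy estimate for binomial coefficients shows that the sum equals $t$ with probability at least $e^{-a\,\mathrm{KL}}/(a+1)$. Here $\mathrm{KL}\le(t/a)^2$ is the relative entropy of a sign of mean $t/a$ with respect to a uniform sign.

For $\mu\le0$, the probability of a sign sequence with sum $t'\ge t$, divided by its probability for $\mu=0$, is
$$(1-\mu^2)^{a/2}\Big(\frac{1+\mu}{1-\mu}\Big)^{t'/2}\le e^{\mu t'}\le e^{\mu t}.\qquad\square$$

**Testing a group.** Let $\theta=\eta^6$, and let $\Lambda$ be as in Theorem 2.9. Choose an even integer $K$ and a fixed rational $\nu$ with
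$$\frac{\ln n}{20\Lambda}\le K\le\frac{\ln n}{10\Lambda},\qquad120\,\eta\Lambda\le\nu\le121\,\eta\Lambda.$$
We take $\eta_0$ so small that $\eta\le1/40$, $\theta\le\theta_0$ and $\nu\le1$. Put
$$\beta=\gamma/\nu^2,\qquad g=\lceil n^{2\eta}\rceil,\qquad d'=\lceil64\gamma^{-2}\ln n\rceil.$$
Call $p$ *remote* from $q$ if $z(q,p)<-\beta$.

Draw independent sign functions $\varphi^*_1,\dots,\varphi^*_{d'}$. The *sketch* of $q$ is the vector $x(q)\in\{0,1\}^{d'}$ with $x_j(q)=(1+\varphi_j^*(q))/2$. Let
$$Z(q,p)=\frac1{d'}\sum_{j=1}^{d'}\varphi^*_j(q)\varphi^*_j(p)-p_2.$$
We say that the sketch is *accurate* if $|Z(q,p)-z(q,p)|\le\gamma/4$ for all $p\in P$. By Hoeffding's inequality, this fails with probability at most $2ne^{-d'\gamma^2/32}\le2/n$.

Let $T_K$ be the Chebyshev polynomial of degree $K$. For a group $G\subseteq P$ of at most $g$ points, define
$$f_G(x(q))=\sum_{p\in G}T_K\Big(1+\frac{Z(q,p)-\gamma/4}{\beta}\Big).$$
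For fixed $p$, the quantity $Z(q,p)$ is affine in $x(q)$. Using $x_j^2=x_j$, we regard $f_G$ as a multilinear polynomial of degree at most $K$. After multiplication by a common denominator, its coefficients are integers of $O(K\log K)\le K^2$ bits. A group is *flagged* if $f_G(x(q))>g$.

**Lemma 3.2.** *Suppose that the sketch is accurate. Then every group containing a near point is flagged, and every flagged group consisting only of far points contains a remote point.*

*Proof.* Since $K$ is even, $T_K\ge-1$ on the whole real line. Also $T_K\le1$ on $[-1,1]$, and $T_K(y)\ge\frac12\big(y+\sqrt{y^2-1}\big)^K$ for $y\ge1$.

For a near point, the argument of $T_K$ is at least $1+\gamma/(2\beta)=1+\nu^2/2$. Its term is therefore at least
$$\tfrac12(1+\nu)^K\ge\tfrac12e^{\nu K/2}\ge\tfrac12n^{3\eta}\ge2g.$$
The other terms sum to at least $-(g-1)$, so the group is flagged.

For a far point that is not remote, $-\beta-\gamma/4\le Z\le\gamma/4$. Since $\beta\ge\gamma$, the argument lies in $[-1/2,1]$, and the term is at most $1$. A group of such points is not flagged. □

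### 3.2 The data structure

Let $\lambda=8\eta/\beta=8\eta\nu^2/\gamma$, and use filters with
$$t=2\lceil\lambda(\ln n)/2\rceil,\qquad a=t+2\lceil5t^2/\ln n\rceil.$$
Then $a=(\lambda+10\lambda^2)\ln n+O(1)$. By Lemma 3.1 and the inequality $\lambda\le1/10+3\lambda^2$, we have
$$2^a=O(n^{1/10+13\lambda^2}),\qquad\alpha(0)\ge\frac{n^{-1/10}}{a+1},\qquad\alpha(z)\le\alpha(0)\,n^{-4\eta}\quad\text{for }z<-\beta.\tag{3.1}$$

Take $L=\lceil3/\alpha(0)\rceil=O(n^{1/10}\log n)$ filters, independent of each other and of the sketch. Keep the points of each bucket in an array, and divide the array into consecutive groups of $g$ points. The last group may be smaller.

The ratio $d'/K$ is bounded, so Theorem 2.9 applies and provides a batch size $N\le n^{1/10}$. Divide the groups of each bucket into consecutive *blocks* of $N$ groups, padding the last block with empty groups. For each block, store the structure of Theorem 2.9 for its polynomials $f_G$.

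To insert a point, append it to each bucket that must contain it, record its positions, and rebuild the affected blocks. To delete a point, replace it in each of its buckets by the last point of that bucket, and rebuild the at most two affected blocks there. Queries are answered by Algorithm 1, which is stopped if it exceeds $n^{1-\eta}$ operations.

```
procedure SEARCH(q)
    Compute the sketch x(q).
    for each of the L filters do
        Let B be the bucket visited by q.
        if B is not empty then
            Pick p from B uniformly at random.
            if dist(p, q) ≤ cr then return p
            Evaluate f_G(x(q)) for all groups G of B, one block at a time.
            for each flagged group G and each p in G do
                if dist(p, q) ≤ cr then return p
            end for
        end if
    end for
    return null
end procedure
```
Algorithm 1: Answering a near neighbor query.

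**Theorem 3.3.** *There are absolute constants $C$ and $\eta_0>0$ with the following property. Fix $0<\eta\le\eta_0$ and $p_1>p_2$, and let*
$$\rho=\frac12+\frac{\eta^6\ln^C(1/\eta)}{(p_1-p_2)^2}.$$
*Every $(r,cr,p_1,p_2)$-sensitive family yields a fully dynamic data structure for $(c,r)$-NN on at most $n$ points, with failure probability at most $1/10$, such that:*

- *a query takes $O(n^{1-\eta})$ operations and an update takes $O(n^\rho)$ operations, in the worst case;*
- *the space is $O(n^{1+\rho})$ words, besides the points and $O(\sqrt n)$ functions from the family.*

*Proof.* *Space and updates.* The structure for one block has size and construction time at most
$$Y=e^{\Lambda K+\theta d'}=O\big(n^{1/10+64\eta^6/\gamma^2}\big).$$
The number of multilinear monomials of degree at most $K$ is at most $\theta^{-K}(1+\theta)^{d'}\le Y$. By the three-term recurrence for $T_K$, the coefficients contributed by one point can thus be computed in time $Y\log^{O(1)}n$. A block is rebuilt in time $gNY\log^{O(1)}n$.

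There are $L2^a$ buckets. By (3.1), an update costs at most
$$n^{4/10+2\eta+13\lambda^2+64\eta^6/\gamma^2}\log^{O(1)}n.$$
We have $2\eta\le1/20$ and $\lambda\le8\cdot121^2\eta^3\Lambda^2/\gamma$. So this cost is $O(n^\rho)$ for a suitable absolute constant $C$, which also absorbs the factor lost in making $p_1$ and $p_2$ rational. Each bucket has at most $n$ points and at most $n$ blocks, so the space is $O(L2^anY)=O(n^{1+\rho})$. We store at most $La+d'=O(\sqrt n)$ hash functions.

*Query time.* Fix a query and the current set $P$, and condition on an accurate sketch. We bound the expected cost of Algorithm 1 when it is not stopped.

Consider one filter, and let $F$ be the number of far points in the visited bucket $B$. By Lemma 3.1, $\mathbb EF\le n\alpha(0)$. If $B$ is nonempty, the search continues past the random sample with probability $F/|B|$. Evaluating the blocks then costs at most $(|B|/g+N)e^{\theta K}$, and $e^{\theta K}\le n^{\eta/2}$. The expected cost of evaluation is therefore at most
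$$\big(n\alpha(0)/g+N\big)\,n^{\eta/2}.$$

Scanning a group that contains a point which is not far ends the search, so this happens at most once. By Lemma 3.2, every other scanned group contains a remote point. By (3.1), the expected number of remote points in $B$ is at most $\alpha(0)n^{1-4\eta}$. Each scan costs $O(g)$.

Since $L\alpha(0)\le4$, the total expected cost is
$$O\big(d'+La+n^{1-3\eta/2}+LNn^{\eta/2}+n^{1-2\eta}+g\big)=O(n^{1-3\eta/2}).$$
By Markov's inequality, the search is stopped with probability $o(1)$.

*Correctness.* Let $p^*$ be a near point. It lies in the visited bucket of each filter with probability at least $\alpha(0)$. So it is missed by all filters with probability at most $e^{-L\alpha(0)}\le e^{-3}$. If it is not missed, its group is flagged by Lemma 3.2, and the search returns a point within distance $cr$ unless it is stopped. Including the chance of an inaccurate sketch, the failure probability is at most $e^{-3}+o(1)<1/10$. □

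### 3.3 Extension to normed spaces

**Theorem 3.4.** *There are absolute constants $C$ and $\eta_0>0$ with the following property. Fix $s\in[1,2]$, $0<\varepsilon\le1$ and $0<\eta\le\eta_0$, and let*
$$\rho=\frac12+\frac{\eta^6\ln^C(1/\eta)}{\varepsilon^2}.$$
*There is a fully dynamic data structure for $(1+\varepsilon,r)$-NN on at most $n$ points of $\ell_s^d$, with failure probability at most $1/10$, query time $O(dn^{1-\eta})$, update time $O(dn^\rho)$ and space $O(dn+n^{1+\rho})$.*

*Proof.* We combine stable projections [9] with a randomly shifted periodic quantizer, in the manner of [20]. Let $w\in\mathbb R^d$ have independent coordinates with characteristic function $e^{-|t|^s}$, and let $b$ be uniform in $[0,2\pi)$. Define
$$h(p)=\operatorname{sign}\cos\big(\langle w,p\rangle/r+b\big).$$
The autocorrelation of the square wave $\operatorname{sign}\cos$ at shift $\tau$ is $(8/\pi^2)\sum_{j\text{ odd}}j^{-2}\cos(j\tau)$, the sum being over positive $j$. For $u=\|p-q\|_s/r$, stability gives $\mathbb E\cos(j\langle w,p-q\rangle/r)=e^{-(ju)^s}$. Hence
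$$\Pr[h(p)=h(q)]=\frac12+\frac4{\pi^2}\sum_{j\text{ odd}}\frac{e^{-(ju)^s}}{j^2}.$$
Every term decreases in $u$. Keeping only the term $j=1$ in the difference, we see that the family is $(r,(1+\varepsilon)r,p_1,p_2)$-sensitive with
$$p_1-p_2\ge\frac4{\pi^2}\big(e^{-1}-e^{-1-\varepsilon}\big)\ge\frac\varepsilon{11}.$$
Each hash function is stored in $O(d)$ space and evaluated in $O(d)$ time. Now apply Theorem 3.3 and increase $C$. □

**Corollary 3.5.** *With the parameters of Theorem 3.4 and a larger absolute constant $C$, there is a static data structure of size $O((dn+n^{1+\rho})\log^3n)$ that, given $q$, finds a point $p\in P$ with*
$$\|p-q\|_s\le(1+\varepsilon)\min_{p'\in P}\|p'-q\|_s$$
*in time $O(dn^{1-\eta}\log^2n)$, with probability at least $2/3$.*

*Proof.* Suppose that $(c,r)$-NN has a structure with space $S$, query time $Q$ and failure probability $f$. For any $\delta\in(1/n,1)$, Theorem 2.9 of [12] turns it into a $c(1+O(\delta))$-approximate nearest neighbor structure with space $O(S\delta^{-1}\log^2n)$, query time $O(Q\log n)$ and failure probability $O(f\log n)$. Apply this to $O(\log\log n)$ independent copies of the structure of Theorem 3.4, with $c=1+\varepsilon/3$ and with $\delta$ a small multiple of $\varepsilon$. □

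**Remark 3.6.** We verify the comparison made in the introduction. Let $12\varepsilon\le\eta\le\eta_0$, and put $u=(1+\varepsilon)^s-1\le3\varepsilon$. With $\rho_q=1-\eta$, any exponent $\rho_{\mathrm{hash}}$ satisfying (1.1) has
$$\sqrt{\rho_{\mathrm{hash}}}\ \ge\ \frac{\sqrt{1+2u}-(1+u)\sqrt{1-\eta}}u\ \ge\ \frac{\eta-u^2}{2u}\ \ge\ \frac{\eta}{12\varepsilon}\ \ge\ 1.$$
Therefore the exponent $\rho$ of Theorem 3.4 satisfies
$$\frac{\rho}{\rho_{\mathrm{hash}}}\ \le\ \frac{72\,\varepsilon^2}{\eta^2}+144\,\eta^4\ln^C(1/\eta).$$
The first term is at most $1/2$ and tends to zero with $\varepsilon$. The second is below $1/2$ once $\eta_0$ is small enough, and tends to zero with $\eta$.
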